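# The limits of phaseless Hermite sampling in shift-invariant spaces generated by a Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Cheng proved that a function with suitably decaying coefficients in the Gaussian shift-invariant space of step $\beta$ is determined, up to a unimodular constant and conjugation, by $|f|$ and $|f'|$ on any set of lower Beurling density greater than $2/\beta$. We ask how far the moduli of further derivatives can lower this threshold. We first show that the second derivative does not lower it at all, even if the coefficients decay exponentially and $|f|$ is known on the whole line. We then show that, for bounded coefficients, the derivatives of all orders fail exactly on the subsets of the progressions $\frac\beta2(p+q\mathbb Z)$, where $p,q$ are integers and $q\ge2$. Hence no number of derivatives lowers the threshold below $1/\beta$. Finally, finitely many derivatives suffice on every set of lower density greater than $1/\beta$, and on every periodic set not contained in such a progression. Their number depends on the set and is not explicit.

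## 1. Introduction

The shift-invariant space generated by a Gaussian,
$$V^\infty_{\beta,\lambda}=\Big\{\sum_{k\in\mathbb Z}c_ke^{-\lambda(\cdot-\beta k)^2}:\ c\in\ell^\infty(\mathbb Z)\Big\},\qquad \beta,\lambda>0,$$
is one of the few signal models with a sharp theory of nonuniform sampling. In the linear theory, derivatives can be traded for sampling points. Gröchenig, Romero and Stöckler [7] proved that $f$ is recovered from $f,f',\dots,f^{(m)}$ on a separated set $\Gamma$ whenever its lower Beurling density satisfies $D^-(\Gamma)>1/((m+1)\beta)$.

In phase retrieval only the moduli of the samples are available. Gröchenig [6] showed that a real-valued $f\in V^\infty_{\beta,\lambda}$ is determined up to a sign by $|f|$ on a separated set with $D^-(\Gamma)>2/\beta$, and that the modulus does not determine complex-valued functions. The moduli of derivatives cannot distinguish $f$ from $\bar f$ either. We therefore write $f\sim g$ if $g=\alpha f$ or $g=\alpha\bar f$ with $|\alpha|=1$. Recovery up to this equivalence is called conjugate phase retrieval [4].

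McDonald [11] proved that two entire functions of finite order with $|f|=|g|$ and $|f'|=|g'|$ on $\mathbb R$ satisfy $f\sim g$ there. Sampled versions are known for bandlimited functions [10] and splines [2]. For trigonometric polynomials, Jaming and Rathmair [9] also gave counterexamples with too few equispaced samples. Chen and Cheng [1] proved that $|f|$ and $|f'|$ on a set with $D^-(\Gamma)>2/\beta$ determine $f\in V^\infty_{\beta,\lambda}$ up to equivalence, provided that $\{kc_k\}$ is bounded.

In this paper we study how far their density condition can be relaxed when higher derivatives are sampled. For $1\le m\le\infty$, call $\Gamma\subset\mathbb R$ *determining of order $m$* if, for all $f,g\in V^\infty_{\beta,\lambda}$,
$$|f^{(n)}(\gamma)|=|g^{(n)}(\gamma)|\ \text{ for all }\gamma\in\Gamma\text{ and all integers }0\le n\le m\quad\Longrightarrow\quad f\sim g .$$
The linear theory suggests a density threshold of order $1/m$. We prove two lower bounds that rule this out.

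The first, Theorem 2.1, shows that the threshold for order two is still exactly $2/\beta$. The counterexamples have exponentially decaying coefficients, so they satisfy the hypothesis of [1].

The second is arithmetic. Call a set *exceptional* if it is contained in
$$\tfrac\beta2(p+q\mathbb Z)\quad\text{for some integers }p\text{ and }q\ge2. \tag{1.1}$$
Theorem 3.1 states that a set is determining of order $\infty$ if and only if it is not exceptional. Thus the single point $\beta/3$ is determining of order $\infty$, while the lattice $\beta\mathbb Z$ is not. The counterexamples here are periodic functions.

Theorem 4.1 shows that the second bound is sharp for finite orders too. Every set that stays uniformly away from the exceptional ones is determining of some finite order. This covers all sets with $D^-(\Gamma)>1/\beta$. It also shows that a lattice $a\mathbb Z$, $a>0$, is determining of some finite order if and only if
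$$a\notin\{\beta,\ \tfrac32\beta,\ 2\beta,\ \tfrac52\beta,\dots\}.$$
The order comes from a compactness argument and depends on the set. For a fixed $m\ge3$, our results place the density threshold in $[1/\beta,2/\beta]$ but do not determine it.

Several of our tools are borrowed. Conjugating one factor of a function is the standard source of ambiguity in phase retrieval [6, 11]. The residue equations in Appendix A are those for rational functions with prescribed critical points [3, 12]. We couple two such systems and solve them by Stieltjes' electrostatic method [13]. The passage to a matrix of rank four is as in [4], and independence of exponentials was used for phase retrieval of finite Gaussian sums in [8]. Section 4 uses Beurling's method of limits of translates, as in [7], and the maximal volume principle [5].

The paper is organized as follows. Sections 2, 3 and 4 treat order two, infinite order and finite order, respectively. Section 5 considers finitely supported coefficients. Two technical lemmas are proved in the appendices.

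**Notation.** A dilation replaces $(\beta,\lambda)$ by $(1,\beta^2\lambda)$, so in all proofs $\beta=1$ and $\phi(x)=e^{-\lambda x^2}$. To $f=\sum c_k\phi(\cdot-k)$ and $g=\sum d_k\phi(\cdot-k)$ we attach the matrix
$$H_{kl}=\operatorname{Re}(c_k\bar c_l-d_k\bar d_l).$$
It is bounded, real and symmetric, it has rank at most four, and
$$Q_n(x):=|f^{(n)}(x)|^2-|g^{(n)}(x)|^2=\sum_{k,l}H_{kl}\,\phi^{(n)}(x-k)\phi^{(n)}(x-l). \tag{1.2}$$
The coefficients of $f$ are unique, because $e^{\lambda z^2}f(z)=\sum c_ke^{-\lambda k^2}e^{2\lambda kz}$ is a Laurent series in $e^{2\lambda z}$. Two sequences in $\mathbb R^2$ have the same Gram matrix exactly when they differ by an orthogonal map. Hence $f\sim g$ if and only if $H=0$.

## 2. Phaseless Hermite sampling of order two

In this section we show that orders one and two have the same density threshold.

**Theorem 2.1.**

(i) *Every set with $D^-(\Gamma)>2/\beta$ is determining of order one, and hence of order two.*

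(ii) *For every integer $N\ge1$ there are a separated set $\Gamma$ with $D^-(\Gamma)=\frac{2N}{(N+1)\beta}$ and functions $f\not\sim g$ in $V^\infty_{\beta,\lambda}$, with coefficients $O(e^{-|k|})$, such that*
$$|f|=|g|\ \text{ on }\mathbb R,\qquad |f'|=|g'|\ \text{ and }\ |f''|=|g''|\ \text{ on }\Gamma .$$

Part (i) is the theorem of [1] without its decay assumption. The new statement is (ii), which rests on the following identity.

**Lemma 2.2.** *Let $F,u,v$ be real and smooth near $\gamma$, and put*
$$f=F(1+iu)(1+iv),\qquad g=F(1+iu)(1-iv). \tag{2.1}$$
*Then $Q_0=0$ and $Q_1=4F^2u'v'$. If $u'(\gamma)=0$, then $Q_2(\gamma)=4u''(\gamma)\,(F^2v')'(\gamma)$. The same holds with $u$ and $v$ exchanged.*

*Proof.* Separating real and imaginary parts gives
$$Q_n=4\big[(Fu)^{(n)}(Fv)^{(n)}-F^{(n)}(Fuv)^{(n)}\big].$$
This is unchanged when constants are added to $u$ and $v$, so we may assume that both vanish at the point of evaluation. Then $Q_0=0$, $Q_1=4F^2u'v'$ and
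$$Q_2=4\big[(2F'u'+Fu'')(2F'v'+Fv'')-2FF''u'v'\big].\qquad\square$$

We thus need $F^2v'$ to be stationary at the zeros of $u'$, and $F^2u'$ to be stationary at the zeros of $v'$.

Fix integers $N,\nu_0\ge1$ and put $L=2N+2$. The *blocks* are the intervals $I_\nu=[\nu L-1,\nu L+1]$ with $|\nu|>\nu_0$. A *configuration* consists of the endpoints of each block and $6N$ distinct interior points, labelled from left to right by
$$W\ \underbrace{ASABTB\ \cdots\ ASABTB}_{N\text{ times}}\ W. \tag{2.2}$$
Each letter also denotes the set of all points with that label. For $Y\in\{W,A,B,S,T\}$ define
$$\Pi_Y(z)=\prod_{y\in Y,\,y>0}\big(1-e^{2\lambda(z-y)}\big)\prod_{y\in Y,\,y<0}\big(1-e^{-2\lambda(z-y)}\big).$$
This function is entire, real on $\mathbb R$ and $i\pi/\lambda$-periodic. Its zeros are simple and form the set $Y+(i\pi/\lambda)\mathbb Z$.

Let $n_Y(x)$ be the number of points of $Y$ between $0$ and $x$, taken with the sign of $x$, where a point at $x$ counts one half. If $Y$ has $r$ points per block and $x_0=(\nu_0+\frac12)L$, then
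$$\Big|n_Y(x)-\frac rL\operatorname{sgn}(x)(|x|-x_0)_+\Big|\le r. \tag{2.3}$$

**Lemma 2.3.** *For all $N,\nu_0\ge1$ there is a separated configuration with the following properties. There are meromorphic $i\pi/\lambda$-periodic functions $u,v$ with $u(0)=v(0)=0$ and*
$$u'=e^{2\lambda z}\,\Pi_A/\Pi_S^2,\qquad v'=e^{2\lambda z}\,\Pi_B/\Pi_T^2. \tag{2.4}$$
*Moreover, $F=e^{-\lambda z^2}\Pi_W\Pi_S\Pi_T$ satisfies $(F^2v')'=0$ on $A$ and $(F^2u')'=0$ on $B$.*

The proof is given in Appendix A.

*Proof of Theorem 2.1.* (i) By [7, Theorem 4.3] and dilation, the real zeros of a nonzero function in $V^\infty_{1/2,2\lambda}$ have lower density at most $2$. Put $b_{kl}=H_{kl}e^{-\lambda(k-l)^2/2}$. By (1.2),
$$Q_0(x)=\sum_ne^{-2\lambda(x-n/2)^2}\sum_{k+l=n}b_{kl},$$
$$Q_1(x)=\lambda^2\sum_ne^{-2\lambda(x-n/2)^2}\sum_{k+l=n}\big[(2x-n)^2-(k-l)^2\big]b_{kl}.$$
Suppose both vanish on $\Gamma$. Then $Q_0\equiv0$, so $\sum_{k+l=n}b_{kl}=0$ for every $n$. The term $(2x-n)^2$ drops out of $Q_1$, and hence $Q_1\in V^\infty_{1/2,2\lambda}$. Thus $Q_1\equiv0$, and McDonald's theorem gives $f\sim g$.

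(ii) Take the configuration of Lemma 2.3, with $\nu_0$ to be chosen below. Define $f,g$ by (2.1) and let $\Gamma=A\cup B$. This set is separated and has density $4N/L$.

The functions $u,v$ are real on $\mathbb R$. Their poles are simple and are cancelled by $\Pi_S$ and $\Pi_T$, so $f$ and $g$ are entire. By Lemma 2.2, $Q_0\equiv0$ and $Q_1=Q_2=0$ on $\Gamma$. Also $Q_1\not\equiv0$, so $f\not\sim g$.

It remains to bound the coefficients. Consider the grid formed by the horizontal line $\operatorname{Im}z=\pi/(2\lambda)$ and the vertical lines $\operatorname{Re}z\in\{0\}\cup(\mathbb Z+\frac12)L$. For $z$ on this grid and $x=\operatorname{Re}z$, the product formula and (2.3) give
$$\log|\Pi_Y(z)|=2\lambda\int_0^xn_Y+O(1)=\frac{\lambda r}{L}(|x|-x_0)_+^2+O(1+|x|).$$
The constants depend only on $N$ and $\lambda$, and not on $\nu_0$.

The quadratic terms cancel in (2.4). Integrating along the grid and using periodicity, we get $|u|,|v|\le e^{C(1+|x|)}$ there. The sets $W,S,T$ together have $L$ points per block. Therefore
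$$|e^{\lambda z^2}f(z)|\le\exp\big(\lambda(|x|-x_0)^2+C_1|x|\big),\qquad x\in(\mathbb Z+\tfrac12)L,\quad |x|\ge x_0,$$
with $C_1$ independent of $\nu_0$.

The function $e^{\lambda z^2}f(z)$ is entire and $i\pi/\lambda$-periodic, so it has an expansion $\sum c_ke^{-\lambda k^2}e^{2\lambda kz}$. Cauchy's estimate on one of these vertical lines gives
$$|c_k|\le\exp\big(\lambda(k-x)^2+\lambda x_0^2-(2\lambda x_0-C_1)|x|\big).$$
Choose $\nu_0$ with $2\lambda x_0\ge C_1+1$, and for large $|k|$ take $x$ within $L$ of $k$. Then $c_k=O(e^{-|k|})$. The same argument applies to $g$. $\square$

## 3. Conjugate phase retrieval from derivatives of all orders

In this section we find all sets on which no number of derivatives is enough.

**Theorem 3.1.** *A set $\Gamma\subset\mathbb R$ is determining of order $\infty$ if and only if it is not exceptional. On an exceptional set, uniqueness fails already for real-valued periodic functions.*

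We first collect the samples at one point into a generating function. Mehler's formula [13], written for the derivatives of $\phi$, states that for $|w|<1$,
$$\sum_{n\ge0}\frac{w^n\phi^{(n)}(x)\phi^{(n)}(y)}{(2\lambda)^nn!}=\frac1{\sqrt{1-w^2}}\exp\Big(-\frac{\lambda(x-y)^2}{2(1-w)}-\frac{\lambda(x+y)^2}{2(1+w)}\Big). \tag{3.1}$$
Put $z=w/(1-w)$ and $\eta(z)=(1+z)/(1+2z)$, and define
$$\Phi_H(x,z)=\sum_{k,l}H_{kl}\exp\Big(-\frac\lambda2\big[(1+z)(k-l)^2+\eta(z)(k+l-2x)^2\big]\Big).$$
For bounded $H$ the series converges locally uniformly in $\operatorname{Re}z>-\frac12$. By (1.2) and (3.1),
$$Q_0(\gamma)=\dots=Q_m(\gamma)=0\iff\Phi_H(\gamma,z)=O(z^{m+1})\ \text{ as }z\to0. \tag{3.2}$$

The next lemma allows unbounded matrices, which will arise as limits in Section 4.

**Lemma 3.2.** *Let $H$ be real and symmetric, with $|H_{kl}|\le C\exp\big(\frac\lambda2(k-l)^2+\frac\lambda5(k+l)^2\big)$. Suppose that $\Phi_H(\gamma,z)=0$ for all $z>0$. If $2\gamma\notin\mathbb Z$, then $H=0$. If $2\gamma=p\in\mathbb Z$, then*
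$$H_{p-k,\,p-l}=-H_{kl}\quad\text{for all }k,l. \tag{3.3}$$
*If the hypothesis holds at every point of a non-exceptional set, then $H=0$.*

*Proof.* Write $\Phi_H(\gamma,z)=\sum_{j\ge0}e^{-\lambda j^2z/2}G_j(\eta(z))$, where
$$G_j(\eta)=e^{-\lambda j^2/2}\sum_{|k-l|=j}H_{kl}\,e^{-\lambda\eta(k+l-2\gamma)^2/2}.$$
The $G_j$ are holomorphic in $\operatorname{Re}\eta>\frac25$, and bounded on $[\frac12,1]$ uniformly in $j$.

Suppose $j$ is the least index with $G_j\not\equiv0$. Then $G_j(\eta(z))=O(e^{-\lambda z/2})$ as $z\to+\infty$. Since $\eta(z)-\frac12=1/(2+4z)$, the function $G_j$ vanishes to infinite order at $\frac12$, a contradiction. So every $G_j$ vanishes identically.

Now let $\eta\to+\infty$ and consider the values of $|k+l-2\gamma|$ in increasing order. We find that the entries $H_{kl}$ with given values of $|k-l|$ and $|k+l-2\gamma|$ sum to zero. If $2\gamma\notin\mathbb Z$, these values determine the unordered pair $\{k,l\}$, so $H=0$. If $2\gamma=p$, they determine it up to the reflection $k\mapsto p-k$, which gives (3.3).

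For the last claim we may assume that the set lies in $\frac12\mathbb Z$. Composing three reflections shows that the integers satisfying (3.3) are closed under $(p,p',p'')\mapsto p-p'+p''$. They therefore form a coset of a subgroup of $\mathbb Z$. Since the set is not exceptional, this coset is $\mathbb Z$. Taking $p=k+l$ gives $H_{lk}=-H_{kl}$, so $H=0$. $\square$

*Proof of Theorem 3.1.* Sufficiency follows from (3.2) and Lemma 3.2. For necessity, let $p,q$ be as in (1.1) and put
$$\theta_k=\frac{\pi(2k-p)}{2q},\qquad c_k=\cos\theta_k+\sin\theta_k,\qquad d_k=\cos\theta_k-\sin\theta_k .$$
Then $H_{kl}=2\sin(\pi(k+l-p)/q)$, which is a nonzero matrix because $q\ge2$. It satisfies (3.3) with $p$ replaced by any $p'\in p+q\mathbb Z$. Each $\phi^{(n)}$ is even or odd, so substituting $(p'-k,p'-l)$ for $(k,l)$ in (1.2) gives $Q_n(p'/2)=-Q_n(p'/2)$ for all $n$. $\square$

The obstruction disappears for decaying signals.

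**Corollary 3.3.** *Let $f\in V^\infty_{\beta,\lambda}$ have coefficients tending to zero. The moduli of all its derivatives at any two distinct points determine $f$, up to equivalence, within $V^\infty_{\beta,\lambda}$.*

*Proof.* We may assume that (3.3) holds for two values of $p$. Then $H_{k+q,l+q}=H_{kl}$ for some $q\ge1$. Since $c_k\to0$, this forces $H_{kk}\le0$ for all $k$, and (3.3) gives $H_{kk}=0$. Hence $d_k\to0$ as well, and periodicity gives $H=0$. $\square$

### 3.1. Spaces generated by a Hermite function

Let $h_r$ be the Hermite function of degree $r$, and let $V(h_r)$ consist of the sums $\sum c_kh_r(\cdot-k)$ with $c\in\ell^\infty$. The uniqueness theorem in [1] for this space uses $|f|$ and $|f'|$ on a set with an accumulation point. With all derivatives, one point outside $\frac12\mathbb Z$ is enough.

**Theorem 3.4.** *Theorem 3.1 holds for $V(h_r)$, with $\beta=1$.*

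*Proof.* Take $\lambda=\frac12$ and write $h_r=P(d/dx)\phi$, where $P$ is a real polynomial of degree $r$ that is even or odd. Apply $P(\partial_x)P(\partial_y)$ to (3.1). In the variables $X=x+y$ and $Y=x-y$, this operator is even in each of $\partial_X,\partial_Y$. Its top term in $\partial_X$ is a nonzero multiple of $\partial_X^{2r}$.

Each term of $\Phi_H$ is thus multiplied by a polynomial $R(X^2,Y^2,\eta,1+z)$, where $X=2\gamma-k-l$, $Y=l-k$ and $1+z=\eta/(2\eta-1)$. Insert this factor in $G_j$. The first step in the proof of Lemma 3.2 applies to $(2\eta-1)^{2r}G_j$ and gives $G_j\equiv0$.

As $\eta\to+\infty$, the factor $R$ is asymptotic to a nonzero multiple of $\eta^{2r}$ if $X\ne0$, and of $\eta^r$ if $X=0$. For fixed $j$ and $\eta\ge1$ it is polynomially bounded in $\eta$ and $X$. So the second step also applies, and the conclusions of Lemma 3.2 hold for bounded $H$.

The counterexamples use only the parity of the generator. They are inequivalent, since otherwise all $Q_n(1/3)$ would vanish and $H$ would be zero. $\square$

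## 4. Conjugate phaseless sampling with finitely many derivatives

In this section we show that the obstruction of Section 3 also governs finite orders.

Let $L,\delta>0$. Call $\Gamma$ *$(L,\delta)$-admissible* if, for every closed interval $I$ of length $L$, there is no one-to-one map of $\Gamma\cap I$ into an exceptional set that moves each point by at most $\delta$. In particular, every such $\Gamma\cap I$ is nonempty.

**Theorem 4.1.** *For all $\beta,\lambda,L,\delta>0$ there is a finite $m$ such that every $(L,\delta)$-admissible set is determining of order $m$ for $V^\infty_{\beta,\lambda}$.*

**Corollary 4.2.**

(i) *Every set with $D^-(\Gamma)>1/\beta$ is determining of some finite order. The set $\beta\mathbb Z$, of density $1/\beta$, is not determining of any order.*

(ii) *A periodic set is determining of some finite order if and only if it is not exceptional.*

*Proof.* The negative statements follow from Theorem 3.1. For the others we check admissibility.

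(i) Points of an exceptional set are at least $1$ apart. A map as in the definition therefore requires $\#(\Gamma\cap I)\le L+2\delta+1$. For $\delta=1$ and large $L$, this fails for every $I$.

(ii) Let $\Gamma$ be non-exceptional with period $a>0$. If $2a\notin\mathbb Z$, take $L=2a$ and $2\delta<\operatorname{dist}(a,\frac12\mathbb Z)$. Each $I$ contains a pair $\gamma,\gamma+a$, which cannot be moved into $\frac12\mathbb Z$.

If $2a\in\mathbb Z$, choose in $\Gamma$ either a point outside $\frac12\mathbb Z$, or finitely many points of $\frac12\mathbb Z$ whose differences generate $\frac12\mathbb Z$. For small $\delta$ this finite set cannot be moved into an exceptional set. Neither can its translates by $2a\mathbb Z$, and every long interval contains one of them. $\square$

The order in (ii) must depend on the set. If $K>m+1$ is an integer, a dimension count gives a nonzero function of period $K\beta$ whose derivatives up to order $m$ vanish on $\beta(\frac13+K\mathbb Z)$.

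We prove Theorem 4.1 by contradiction. Suppose that for every $m$ there are an $(L,\delta)$-admissible set $\Gamma_m$ and a nonzero, bounded, real symmetric matrix $H$ of rank at most four such that
$$\Phi_H(\gamma,z)=O(z^{m+1}),\qquad\gamma\in\Gamma_m. \tag{4.1}$$
We suppress the dependence on $m$. These assumptions are preserved by integer translations and by reflection.

We would like to pass to a limit of these matrices and apply Lemma 3.2. The difficulty is that their dominant entries may move away from the diagonal, so we keep track of where those entries lie. Fix $\varepsilon\in(0,1)$ with
$$\sum_{|n|\ge4/\varepsilon}e^{-3\lambda n^2/8+2\lambda L|n|}<1, \tag{4.2}$$
and for $y\in\mathbb R$ put
$$\mathcal V(y)=\max_{k\le l}|H_{kl}|\exp\Big(-\frac\lambda2(k-l)^2-\frac\lambda8(k+l-2y)^2\Big).$$
This function is positive, continuous and bounded. A pair $(k_0,l_0)$ attaining the maximum is a *peak at $y$*. Only finitely many pairs are peaks as $y$ ranges over a compact interval. To a peak we attach the numbers
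$$J=l_0-k_0,\qquad s=k_0+l_0-2y,\qquad x=\frac{k_0+l_0}2-\frac s8$$
and the matrix
$$M_{kl}=\frac{H_{kl}\,\phi(x-k)\phi(x-l)}{H_{k_0l_0}\,\phi(x-k_0)\phi(x-l_0)}.$$
Expanding the squares, we see that maximality means
$$|M_{kl}|\le e^{-3\lambda(k+l-k_0-l_0)^2/8}, \tag{4.3}$$
with equality at every other peak at $y$. Call the peak *balanced* if $|s|\le\varepsilon J+1$.

**Lemma 4.3.** *Assume (4.1), and let a balanced peak be given for infinitely many $m$. Along a subsequence, $J\to\infty$, $s=o(J)$, and*
$$|M_{kl}|\le C\,e^{-\lambda\operatorname{dist}(k,\{k_0,l_0\})^2/4}\,\sup_i|M_{il}|\quad\text{for all }k,l, \tag{4.4}$$
*with $C$ independent of $m$.*

The proof is given in Appendix B.

*Proof of Theorem 4.1.* By (4.4), it suffices to find balanced peaks and indices $k,l$ such that, along the subsequence of Lemma 4.3,
$$k=\frac{k_0+l_0}2+o(J)\quad\text{and}\quad|M_{kl}|\ge e^{-o(J^2)}\sup_i|M_{il}|>0. \tag{4.5}$$

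For each $m$ choose $k^*,l^*$ with $|H_{k^*l^*}|\ge\frac12\sup|H|$. Then choose $y_0\in[k^*,k^*+1]$ at which all peaks have the same value of $s$. This is possible because two pairs with different sums $k+l$ tie at only one $y$.

**Case (a): for infinitely many $m$ there is a balanced peak at $y_0$.** Since $s=o(J)$, the numbers $y_0$, $x$ and $k^*$ are all within $o(J)$ of $(k_0+l_0)/2$. Also
$$|M_{k^*l^*}|\ge\tfrac12\phi(x-k^*)\sup_i|M_{il^*}|.$$
So $(k^*,l^*)$ satisfies (4.5).

**Case (b): for all large $m$ there is none.** After a reflection we may assume that every peak at $y_0$ has $s>\varepsilon J+1$. The function $\log\mathcal V$ is piecewise quadratic with derivative $\lambda s/2$, and it is bounded above. Hence some $y>y_0$ has a peak with $s\le\varepsilon J+1$. By local finiteness there is a least such point $y_1>y_0$. Let $(k_0,l_0)$ be such a peak at $y_1$, with parameters $J,s$.

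Some pair $(k',l')$ is a peak along a sequence $y\uparrow y_1$, and therefore also at $y_1$. Its parameters at $y_1$ satisfy $s'\ge\varepsilon J'+1$. The logarithm of the ratio of the weighted entries at $(k',l')$ and $(k_0,l_0)$ is affine in $y$, with slope $\lambda(s'-s)/2$. It vanishes at $y_1$ and is nonnegative at some $y<y_1$. Hence
$$\varepsilon J'+1\le s'\le s\le\varepsilon J+1 .$$

Thus $(k_0,l_0)$ is balanced, and Lemma 4.3 gives $s=o(J)$. It follows that $J'=o(J)$ and $k'+l'-k_0-l_0=s'-s=o(J)$. Equality holds in (4.3) at $(k',l')$, so $|M_{k'l'}|=e^{-o(J^2)}$. Since all entries of $M$ have modulus at most one, $(k',l')$ satisfies (4.5). $\square$

## 5. Gaussian shift-invariant functions with finitely many coefficients

Chen and Cheng [1] showed that any $2K+1$ points suffice, at order one, when the coefficients are supported in $\{0,\dots,K\}$. For even $K\ge6$, part (i) below shows that the second derivative saves at most eight of these points in the worst case. Part (ii) gives an explicit order at which one point suffices.

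**Theorem 5.1.**

(i) *For every even $K\ge6$ there are $f\not\sim g$, with coefficients supported in $\{0,\dots,K\}$, whose phaseless Hermite samples of order two agree at $2K-8$ distinct points.*

(ii) *Let $f$ and $g$ each have at most $r$ nonzero coefficients, and let $\gamma\notin\frac\beta2\mathbb Z$. If $|f^{(n)}(\gamma)|=|g^{(n)}(\gamma)|$ for $0\le n<r^2(r+1)^2$, then $f\sim g$.*

*Proof.* (i) Write $K=2N+4$, and carry out the maximization of Appendix A with a single block in $(0,\infty)$. Then $u$ and $v$ are rational functions of $e^{2\lambda z}$, each with $N$ finite simple poles and a simple pole at infinity. Hence $e^{\lambda z^2}f$ and $e^{\lambda z^2}g$ are polynomials of degree $2N+4$ in $e^{2\lambda z}$. Lemma 2.2 applies at the $4N$ points of $A\cup B$.

(ii) Suppose $H\ne0$ and put $\zeta=1+2z$. Then $\Phi_H(\gamma,\cdot)$ is a nontrivial combination of $d\le r(r+1)$ functions of the form $e^{-a\zeta-b/\zeta}$. These are linearly independent by Lemma 3.2. Their Wronskian is an exponential times a nonzero polynomial in $1/\zeta$ of degree at most $d(d-1)$.

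A zero of order $\mu$ of the combination at $\zeta=1$ gives a zero of order at least $\mu-d+1$ of the Wronskian. So $\mu\le d^2-1$, which contradicts (3.2). $\square$

## Appendix A. Proof of Lemma 2.3

**Step 1: The equations.** Put $G(x)=\log(1-e^{-2\lambda|x|})$. This function is negative, even and increasing in $|x|$. It tends to $-\infty$ at $0$ and decays exponentially at infinity. For real $x\notin Y$,
$$\frac{\Pi_Y'(x)}{\Pi_Y(x)}=\sum_{y\in Y}G'(x-y)+2\lambda n_Y(x).$$
Since $F^2v'=e^{-2\lambda z^2+2\lambda z}\Pi_W^2\Pi_S^2\Pi_B$, the condition at $a\in A$ reads
$$2\sum_{y\in W\cup S}G'(a-y)+\sum_{y\in B}G'(a-y)+2\lambda(1+2n_W+2n_S+n_B)(a)-4\lambda a=0. \tag{A.1}$$

The factor of $\Pi_S$ that vanishes at $s\in S$ is a constant times $e^{\lambda\operatorname{sgn}(s)z}\sinh\lambda(z-s)$. Since $\sinh^{-2}$ is even, the residue of $e^{2\lambda z}\Pi_A/\Pi_S^2$ at $s$ vanishes exactly when
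$$2\sum_{y\in A}G'(s-y)-4\sum_{y\in S\setminus\{s\}}G'(s-y)+4\lambda(1+n_A-2n_S)(s)=0. \tag{A.2}$$
The conditions on $B$ and $T$ follow by exchanging $(A,S)$ with $(B,T)$.

The coefficients in these equations are symmetric. Define weights on unordered pairs of labels by
$$q_{WA}=q_{WB}=q_{SA}=q_{TB}=2,\qquad q_{AB}=1,\qquad q_{SS}=q_{TT}=-4,$$
and let all other weights be zero. The equation at an interior point $x_p$ becomes
$$\sum_{p'\ne p}q_{pp'}G'(x_p-x_{p'})+\kappa_p(x_p)=0. \tag{A.3}$$
The numbers $n_Y(x_p)$ are fixed by the ordering (2.2), so $\kappa_p$ is an affine function that does not depend on the configuration. By (2.3), $2n_W+2n_S+n_B=2x+O(1)$ and $n_A-2n_S=O(1)$. Hence $\kappa_p$ is bounded on the block of $x_p$, uniformly in $p$. Constants in this appendix may depend on $\nu_0$.

**Step 2: A finite maximization.** Fix $\nu_1>\nu_0$. In each block with $|\nu|>\nu_1$, place all $6N$ interior points at the centre, counted with multiplicity. The interior points of the other blocks are *mobile*, subject to the strict order (2.2). Define
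$$\mathcal E=\sum_{\{p,p'\}}q_{pp'}G(x_p-x_{p'})+\sum_{p\text{ mobile}}\int_{\nu(p)L}^{x_p}\kappa_p ,$$
where $I_{\nu(p)}$ is the block of $x_p$ and the first sum runs over pairs containing a mobile point. The critical points of $\mathcal E$ solve (A.3) at all mobile points.

For a mobile block $I_\nu$, let $\mathcal E_\nu$ be the part of the first sum coming from pairs inside it, and let $\delta_\nu$ be its smallest gap. We claim that
$$\mathcal E_\nu\le G(\delta_\nu). \tag{A.4}$$
Only the $SS$ and $TT$ pairs contribute positive terms. Let $s<s'$ be points of $S$ in the block. Let $a$ be the right neighbour of $s$, and $a'$ the left neighbour of $s'$. Then $a,a'\in A$ and $s<a<a'<s'$, so
$$2G(s-a')+2G(s'-a)-4G(s-s')\le0 .$$
The pairs $\{s,a'\}$ and $\{s',a\}$ are not adjacent, and none is used twice. The same argument handles $T$. All remaining terms are nonpositive, and every adjacent pair in (2.2) has weight at least one. This proves (A.4).

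Distinct blocks are at least $2$ apart. Therefore the other terms of $\mathcal E$ that involve $I_\nu$ have total modulus at most a constant $C$, independent of $\nu$, $\nu_1$ and the configuration. By (A.4), $\mathcal E\to-\infty$ when a gap closes. So $\mathcal E$ attains its maximum at a strictly ordered configuration, which solves (A.3).

Compare this maximizer with the configuration in which the points of $I_\nu$ alone are made equally spaced. This gives $G(\delta_\nu)\ge\mathcal E_{\rm eq}-2C$, where $\mathcal E_{\rm eq}$ is the value of $\mathcal E_\nu$ for equal spacing. Thus $\delta_\nu$ is bounded below, uniformly in $\nu$ and $\nu_1$.

**Step 3: Passage to the limit.** For the maximizer, the factors from the frozen blocks cancel in $U=e^{2\lambda z}\Pi_A/\Pi_S^2$. Each mobile block contributes equally many factors to the numerator and the denominator. Hence $U\to0$ as $\operatorname{Re}z\to-\infty$. All residues of $U$ vanish by (A.2), so Cauchy's theorem on the cylinder $\mathbb C/(i\pi/\lambda)\mathbb Z$ gives
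$$\int_0^{i\pi/\lambda}U(z)\,dz=0. \tag{A.5}$$

Let $\nu_1\to\infty$ along a subsequence on which every point converges. By Step 2 the limit is a separated configuration. The sums in (A.3) converge uniformly, as do the products on the segment in (A.5), so both identities persist.

In the limit $U$ therefore has no residues and no period. Its primitive $u(z)=\int_0^zU$ is meromorphic and $i\pi/\lambda$-periodic. The same holds for $v$, and (A.1) and its counterpart on $B$ give the remaining assertions. $\square$

## Appendix B. Proof of Lemma 4.3

Translate by an integer so that $x\in[0,1)$, and scale $H$ so that $M_{kl}=H_{kl}\phi(x-k)\phi(x-l)$. Write $n=k+l-k_0-l_0$ and $j=|l-k|$. The constants $C,c>0$ do not depend on $m$.

**Step 1: The matrix is concentrated near at most four values of $j$.** Let $r\le4$ be the rank of $M$. Choose an $r\times r$ minor whose modulus is at least half the supremum over all such minors, and let $\Lambda$ be its set of columns. Cramer's rule gives
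$$|M_{kl}|\le2\sum_{i\in\Lambda}|M_{ki}|.$$
Put $\Sigma=\{|2i-k_0-l_0|:i\in\Lambda\}$ and $D_j=\operatorname{dist}(j,\Sigma)$. For $k\le l$ we have
$$2(k+i-k_0-l_0)=n-j+(2i-k_0-l_0).$$
So either $|n|\ge D_j/3$, or $|k+i-k_0-l_0|\ge D_j/3$ for all $i\in\Lambda$. In both cases (4.3) gives $|M_{kl}|\le8e^{-\lambda D_j^2/24}$. Taking a weighted geometric mean with (4.3), and using symmetry, we obtain for all $k,l$
$$|M_{kl}|\le2e^{-\lambda n^2/4-\lambda D_j^2/72}. \tag{B.1}$$

Set $z=\tau/(J+1)$, $\eta=\eta(z)$ and $\xi_j=(j^2-J^2)/(J+1)$. Since $k+l-2x=n+s/4$, the function $\Phi_H(x+t,z)$ equals a nonvanishing holomorphic factor times
$$\Psi(t,\tau)=\sum_{j\ge0}e^{-\lambda\xi_j\tau/2}P_j(t,\tau),$$
where
$$P_j(t,\tau)=\sum_{|l-k|=j}M_{kl}\exp\Big(2\lambda\eta tn-\frac\lambda2(\eta-1)\big(n^2+\tfrac{ns}2\big)\Big).$$
For $|\tau|\le\frac18$ we have $|\eta-1|\le1/(6(J+1))$. Also $|s|\le J+1$, because the peak is balanced. So (B.1) gives, for complex $t$ and $\tau$,
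$$|P_j(t,\tau)|\le Ce^{-\lambda D_j^2/72},\qquad|t|\le L+1,\quad |\tau|\le\tfrac18. \tag{B.2}$$
By (4.1), $\Psi(t,\tau)=O(\tau^{m+1})$ whenever $x+t\in\Gamma_m$.

**Step 2: Isolating the values of $j$ near $J$.** Pass to a subsequence along which $J$ is constant or tends to infinity, and
$$x\to x^*,\qquad \frac s{J+1}\to\rho,\qquad M_{k_0+k,\,l_0+l}\to M^*_{kl}\quad(k,l\in\mathbb Z).$$
We may also assume that each element of $\Sigma$ either stays within a bounded distance of $J$ or moves infinitely far from it. Let $J_1,\dots,J_\ell$ be the elements of the second kind, and put $J_0=J$. For $i\ge1$ put $d_i=|J_i-J|\to\infty$ and $\Delta_i=\xi_{J_i}$, numbered so that $|\Delta_1|\le\dots\le|\Delta_\ell|$.

Assign each $j\ge0$ to a nearest $J_i$ and write $j=J_i+h$. Then (B.2) gives $|P_j|\le Ce^{-ch^2}$. From the definition of $\xi_j$, for large $m$ and $i\ge1$,
$$\frac{d_i}2\le|\Delta_i|\le d_i^2,\qquad\Big|1-\frac{\xi_{J_i+h}}{\Delta_i}\Big|\le\frac{(1+|h|)^2}{d_i},\qquad|\xi_{J+h}|\le(1+|h|)^2. \tag{B.3}$$

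For fixed $h$, with $h\ge-J$ if $J$ is constant, we have $\xi_{J+h}\to\xi_h^*$ and $P_{J+h}\to P_h^*$ uniformly. The sum
$$\Psi^*=\sum_he^{-\lambda\xi^*_h\tau/2}P_h^*$$
is holomorphic for $|t|<L+1$ and small $\tau$.

Fix an integer $\nu\ge0$. Put $\mathcal D=-\frac2\lambda\partial_\tau$ and
$$R(X)=X^\nu\prod_{i=1}^\ell(1-X/\Delta_i)^{\mu_i},\qquad\mu_i=2(\nu+\mu_1+\dots+\mu_{i-1})+1 .$$
The degree of $R$ does not depend on $m$. We claim that, uniformly for $|t|\le L+1$,
$$R(\mathcal D)\Psi(t,0)=\sum_jR(\xi_j+\mathcal D)P_j(t,0)\longrightarrow\mathcal D^\nu\Psi^*(t,0). \tag{B.4}$$

Each linear factor of $R(\xi_j+\mathcal D)$ has the form $a+b\mathcal D$. Let $j=J_i+h$ with $i\ge1$. By (B.3), $|a|+|b|$ is at most $C(1+|h|)^2$ times

- $d_i^2$, for the factor $X$ and the factors of index less than $i$;
- $d_i^{-1}$, for the factor of index $i$;
- $1$, for the factors of index greater than $i$.

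By the choice of $\mu_i$ and Cauchy's estimates in $\tau$, the indices assigned to $J_i$ contribute $O(1/d_i)$ in total. For $j=J+h$, every factor has $|a|+|b|\le C(1+|h|)^2$, and $1-(\xi_j+\mathcal D)/\Delta_i\to1$ for fixed $h$. Dominated convergence proves (B.4).

For large $m$, the left side of (B.4) vanishes whenever $x+t\in\Gamma_m$. Since $\nu$ is arbitrary,
$$\Psi^*(t^*,\cdot)\equiv0\quad\text{if }x+t_m\in\Gamma_m\cap[x,x+L]\text{ and }t_m\to t^*. \tag{B.5}$$
If two distinct points of $\Gamma_m\cap[x,x+L]$ give the same limit $t^*$, divided differences show that also $\partial_t\Psi^*(t^*,\cdot)\equiv0$.

**Step 3: $J$ is not constant.** Suppose it is. Then $s$ is bounded, so we may take $k_0,l_0$ constant. The matrices $H$ converge entrywise to a symmetric matrix $H^*\ne0$, and (4.3) gives
$$|H^*_{kl}|\le C\exp\Big(\frac\lambda2(k-l)^2+\frac\lambda6(k+l)^2\Big).$$
The series $\Phi_{H^*}(x^*+t,z)$ therefore converges locally uniformly for $\operatorname{Re}z>0$. By (B.1) it also converges near $z=0$, where it equals $\Psi^*$ up to a nonvanishing factor. So (B.5) gives $\Phi_{H^*}(\gamma,z)=0$ for all $z>0$, at every limit $\gamma$ of points of $\Gamma_m\cap[x,x+L]$.

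If the sets $\Gamma_m\cap[x,x+L]$ are uniformly separated, a subsequence converges point by point to a finite set. By admissibility this set is not exceptional. Lemma 3.2 gives $H^*=0$, a contradiction.

Otherwise, along a subsequence, two distinct points have the same limit $\gamma$, and $\partial_x\Phi_{H^*}(\gamma,\cdot)\equiv0$. Then Lemma 3.2 applies at $\gamma$ both to $H^*$ and to $H'_{kl}=(k+l-2\gamma)H^*_{kl}$. Since $H^*\ne0$, we have $2\gamma=p\in\mathbb Z$, and both matrices are odd under the reflection in (3.3). But $H'$ is even when $H^*$ is odd, so $H'=0$. Thus $H^*$ is supported on $k+l=p$, where (3.3) forces it to vanish. This is again a contradiction.

**Step 4: The case $J\to\infty$.** Now $|\rho|\le\varepsilon$, $\xi_h^*=2h$, $\eta\to1$ and $(\eta-1)s\to-\rho\tau$. Hence
$$\Psi^*(t,\tau)=2\sum_{k,l}M^*_{kl}\,e^{2\lambda t(k+l)}\,e^{\lambda\tau(k-l+\rho(k+l)/4)}.$$
Here $M^*_{00}=1$ and $|M^*_{kl}|\le e^{-3\lambda(k+l)^2/8}$. By (B.1) we also have $|M^*_{kl}|\le Ce^{-c(k^2+l^2)}$, so the sum is entire in $\tau$. By (B.5) it vanishes identically for some $t=t^*\in[0,L]$.

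Taking the mean along the imaginary $\tau$-axis gives
$$\sum_{l-k=\rho(k+l)/4}M^*_{kl}\,e^{2\lambda t^*(k+l)}=0 .$$
Suppose $\rho\ne0$. Then every pair other than $(0,0)$ in this sum has $|k+l|\ge4/\varepsilon$, and each value of $k+l$ occurs at most once. This contradicts (4.2). So $\rho=0$, that is, $s=o(J)$.

If $M^*$ had rank one, then
$$\Psi^*(t^*,\tau)=2\Big(\sum_kM^*_{k0}e^{\lambda k(2t^*+\tau)}\Big)\Big(\sum_lM^*_{0l}e^{\lambda l(2t^*-\tau)}\Big)$$
would be a product of two nonzero entire functions. So $M^*$ has an invertible $2\times2$ submatrix, say with rows $I$ and columns $I'$.

Consider the principal $4\times4$ submatrix of $M$ indexed by $\Lambda'=(k_0+I)\cup(l_0+I')$. Its two diagonal blocks tend to zero by (4.3), because $J\to\infty$. Hence it converges to an invertible matrix. Since $M$ has rank at most four, its $l$-th column is a combination of the columns in $\Lambda'$, with coefficients of modulus at most $C\sup_i|M_{il}|$. For $i\in\Lambda'$, (4.3) gives
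$$|M_{ki}|\le Ce^{-\lambda\operatorname{dist}(k,\{k_0,l_0\})^2/4}.$$
This proves (4.4). $\square$

## References

1. Y. Chen and C. Cheng, Conjugate phase retrieval in shift-invariant spaces generated by a Gaussian, arXiv:2412.03807.
2. Y. Chen and Y. Wang, Conjugate phase retrieval in a complex shift-invariant space, arXiv:2304.06206.
3. A. Eremenko and A. Gabrielov, Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry, *Ann. of Math.* 155 (2002), 105–129.
4. L. Evans and C.-K. Lai, Conjugate phase retrieval on $\mathbb C^M$ by real vectors, arXiv:1709.08836.
5. S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001).
6. K. Gröchenig, Phase-retrieval in shift-invariant spaces with Gaussian generator, *J. Fourier Anal. Appl.* 26 (2020); arXiv:1911.11050.
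7. K. Gröchenig, J. L. Romero and J. Stöckler, Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames, *Constr. Approx.* 51 (2020); arXiv:1712.07899.
8. P. Jaming, Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order, arXiv:1009.3418.
9. P. Jaming and M. Rathmair, Uniqueness of phase retrieval from three measurements, arXiv:2205.08753.
10. C.-K. Lai, F. Littmann and E. Weber, Conjugate phase retrieval in Paley–Wiener space, arXiv:1910.12975.
11. J. N. McDonald, Phase retrieval and magnitude retrieval of entire functions, *J. Fourier Anal. Appl.* 10 (2004), 259–267.
12. I. Scherbak, Rational functions with prescribed critical points, *Geom. Funct. Anal.* 12 (2002), 1365–1380.
13. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
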